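\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\rs}{r^\star}
\newcommand{\vs}{v^\star}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Mloc}{M^{\mathrm{loc}}_T}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Dynamic Pricing with Unknown Valuations:\\ Optimal Regret for Every Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts prices to $T$ buyers whose valuations are drawn i.i.d.\ from a finite set $\cv\subset[0,1]$. She knows neither $\cv$ nor its size $K$. Cesa-Bianchi, Cesari and Perchet bounded her regret by $\widetilde O(\sqrt{KT})$ plus a term that blows up when two valuations are close, and later work removed that term. We determine how the regret depends on $\cv$, using one deterministic algorithm whose only input is $T$.
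\begin{enumerate}
\item In the distribution-free case, the regret is $O(\Gamma_T(\cv)+\log^2T)$ for an explicit function $\Gamma_T$ of the locations of the valuations. In particular it is $O(\min\{\sqrt{KT},T^{2/3}\})$, which is the minimax rate with no logarithmic factor.
\item The bound is optimal for each $\cv$ separately. Up to a universal factor and an additive $O(\log^2T)$, the algorithm does as well as the minimax seller who is given the set $\cv$ with one spurious point added. The spurious point cannot be dropped in general.
\item In the distribution-dependent case, we prove a bound for every distribution on $[0,1]$. Up to a universal factor and an additive $O(\sqrt T)$, it matches the minimax regret of a seller who knows the whole distribution, except for one transfer of mass inside its support.
\end{enumerate}
\end{abstract}

\section{Introduction}
In dynamic pricing, a seller with unlimited stock meets $T$ buyers one at a time. She names a price in $[0,1]$, the buyer pays it if his private valuation is at least that high, and she sees only whether a sale took place. When the valuations are i.i.d., her regret is the expected revenue she loses relative to the best fixed price. Kleinberg and Leighton~\cite{KL03} showed that for arbitrary distributions the optimal regret is $T^{2/3}$, up to logarithmic factors.

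Cesa-Bianchi, Cesari and Perchet~\cite{CCP19} considered markets with few buyer types, where the valuations lie in a set $\cv=\{v_1<\dots<v_K\}$ about which the seller knows nothing. They proved a lower bound of order $\sqrt{KT}$ for $K\ge3$ and $T\ge K^3$. Their distribution-free upper bound \cite[Theorem~3]{CCP19} is $\widetilde O(\sqrt{KT})+V(V+1)$, where $V$ grows like the inverse fifth power of the smallest distance between valuations. Bacchiocchi et al.~\cite{BCMG25} and, independently, Lykouris et al.~\cite{LNOPZ25} removed the second term. The best bound in terms of $K$ that we know of is the $\widetilde O(\min\{\sqrt{KT},T^{2/3}\})$ of~\cite{LNOPZ25}.

These results leave a logarithmic gap. Moreover, the lower bound they are compared with concerns one particular support, a uniform grid. They do not say what regret is achievable on a given $\cv$, or how much of it is caused by not knowing $\cv$. In this paper we close the gap and answer both questions. The answer is expressed by
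\begin{equation}\label{eq:gamma}
\begin{split}
\Gamma_T(\cv)&=\sup_{v_1\le\rho\le v_K}\ \inf_{\eta>0}\big\{\eta\rho T+W_\rho(\eta)\big\},\\
W_\rho(\eta)&=\sum_{i=2}^K\Big(1-\frac{\rho}{v_i}\Big)_+\min\Big\{\frac{v_i}{\eta},\frac{v_i-v_{i-1}}{\eta^2}\Big\}.
\end{split}
\end{equation}
Here $\rho$ stands for the optimal revenue per round, $\eta$ for the relative accuracy to which it is learned, and $W_\rho(\eta)$ for the cost of reaching that accuracy.

Our main result (Theorem~\ref{th:main}) is an efficient algorithm with regret $O(\Gamma_T(\cv)+\log^2T)$. This is always $O(\min\{\sqrt{KT},T^{2/3}\})$, and it can be smaller by a power of $K$ or $T$. For instance, it is $O(\sqrt T)$ for every $K$ if the valuations are $1,\frac12,\dots,\frac1K$, and it is $O((LT)^{2/3}+\log^2T)$ if they lie in an interval of length $L$. Close valuations therefore make the problem easier.

We then show that $\Gamma_T$ is the right quantity for every support (Theorem~\ref{th:lb-free}). Add to $\cv$ the midpoint $(v_1+v_K)/2$, and tell the seller that all valuations belong to the enlarged set. Her worst-case regret is still $\Omega(\Gamma_T(\cv))-O(\log^2T)$. So, up to constants and the $\log^2T$ term, ignorance of the number and the positions of all the valuations costs no more than one extra known valuation.

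Both theorems come from distribution-dependent bounds that hold for all distributions on $[0,1]$ (Theorems~\ref{th:lb-dep} and~\ref{th:dep}). For a finite support with a unique optimal price and revenue gaps $\Delta_i$, the upper bound gives regret $O\big(\sqrt T+\sum_{i:\Delta_i>0}(\log T)/\Delta_i\big)$ with no prior information. By \cite[Theorem~2]{CCP19}, no minimax optimal algorithm can avoid the $\sqrt T$ term.

\section{Further related works}
Our algorithm refines a partition of the prices optimistically, in the manner of zooming~\cite{KSU08} and HOO~\cite{BMSS11}. Podimata and Slivkins~\cite{PS21} applied zooming to pricing through the one-sided Lipschitz property of the revenue. The closest work is~\cite{LNOPZ25}, which showed that zooming with variance-aware confidence intervals adapts to $K$, and which bounds the regret through a variance-aware zooming dimension, up to logarithms. We take that idea from there. Confidence levels that become constant at the target accuracy come from MOSS~\cite{AB09}. Testing a conjectured regret bound against the collected reward is the principle of regret balancing~\cite{PDGB20}. Our confidence bounds rest on the classical likelihood-ratio martingale~\cite{Rob70}.

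Integrals of inverse powers of the gap measure the complexity of certified Lipschitz optimization~\cite{BCG21} and of Lipschitz bandits~\cite{PP26}; see also~\cite{SJ22} for instance-dependent lower bounds. Lower bounds for Lipschitz problems typically add a bump to the objective at a freely chosen place. We cannot do this, because the demand must stay monotone and the support must not grow. For pricing with menus, a richer feedback model, Dai, Lin and Slivkins~\cite{DLS26} prove optimality around every distribution up to logarithmic factors. Our lower bounds use perturbed equal-revenue distributions, as in~\cite{KL03,CCP19}, and the change-of-measure inequality in the form of~\cite{GMS19}.

Finally, support-dependent rates for multilateral trade are studied in~\cite{BCLM26}. We know of no earlier result that matches, support by support, the regret of a seller who is given the valuations.

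\section{Preliminaries and definitions}
The valuations $V_1,\dots,V_T$ are i.i.d.\ with law $F$ on $[0,1]$. In round $t$ the seller chooses a price $X_t\in[0,1]$ from her past observations, possibly at random. She observes $Z_t=\mathbb I\{V_t\ge X_t\}$ and earns $X_tZ_t$. As in~\cite{CCP19}, she knows $T$. The demand $D(x)=\P(V_1\ge x)$ and the revenue $r(x)=xD(x)$ are upper semicontinuous, so $r$ attains its maximum $\rs$ at some price $\vs$. The regret is
\[
R_T=R_T(F)=T\rs-\E\sum_{t=1}^TX_tZ_t=\E\sum_{t=1}^T\big(\rs-r(X_t)\big).
\]
It vanishes if $\rs=0$, so we assume $\rs>0$. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and we put
\[
\Lambda=\ln^2(eT),\qquad \sigma^2=\rs(\max\supp F-\rs)\le\tfrac14 .
\]
We make no attempt to optimize the constants, which are large.

\paragraph{Informed sellers.}
For a finite set $\cv=\{v_1<\dots<v_K\}\subset[0,1]$, let $L=v_K-v_1$. Let $M_T(\cv)$ be the infimum over sellers of the supremum of $R_T(F)$ over all $F$ with $\supp F\subseteq\cv$. This is the minimax regret when $\cv$ is known.

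We also use a much better informed seller. Given $F$, a point $v\in\supp F$ and $q\in[0,1]$, take the top fraction $q$ of the buyers and raise to $v$ each of their valuations that is below $v$. The resulting law $F_{v,q}$ has demand $\max\{D(x),q\}$ for $x\le v$ and $D(x)$ for $x>v$. Its support is contained in that of $F$. Let
\[
\cn(F)=\{F_{v,q}:\ v\in\supp F,\ q\in[0,1],\ qv\le2\rs\},
\]
a family that contains $F$. Let $\Mloc(F)$ be the minimax regret over $\cn(F)$. If $\supp F\subseteq\cv$, then $\Mloc(F)\le M_T(\cv)$.

\paragraph{The complexity of a distribution.}
For $x,y\in(0,1]$ let
\[
d(x,y)=|\ln(x/y)|,\qquad g(x)=\ln\frac{\rs}{r(x)}\in[0,\infty],\qquad \beta(x)=\Big(1-\frac{\rs}{x}\Big)_+ .
\]
The function $\beta$ is $1$-Lipschitz for the metric $d$. Given a \emph{resolution} $\eta>0$, which we suppress from the notation, let
\[
h(x)=g(x)+\eta,\qquad \psi(y)=\frac{\ln(ey/\eta)}{y},\qquad \phi(y)=\frac{\ln(ey/\eta)}{y^2}\qquad(y\ge\eta),
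\]
with $\psi(\infty)=\phi(\infty)=0$. Both $\psi$ and $\phi$ are decreasing, and
\begin{equation}\label{eq:facts}
\psi\le\frac1\eta,\qquad \phi\le\frac1{\eta^2},\qquad \phi(y)\le16\,\phi(4y),\qquad \int_y^\infty\phi=\psi(y)+\frac1y\le2\psi(y).
\end{equation}
Define
\[
H(\eta)=\int_0^1\beta(x)\,\phi(h(x))\dd x,\qquad \Psi_T(F)=\inf_{\eta>0}\big\{\eta\rs T+H(\eta)\big\}.
\]
Since $\phi(h)=(1+\ln(1+g/\eta))/(g+\eta)^2$, the function $H$ is nonincreasing and $H(\eta)\le\eta^{-2}$. We often use the identity $\beta(x)\dd x=(x-\rs)_+\dd x/x$. The next two estimates are proved in Appendix~\ref{s:estimates}.

\begin{lemma}\label{l:estimates}
Let $1/T\le\eta\le1$.
\begin{enumerate}
\item[(a)] The set $A=\{x\in(0,1]:\beta(x)\le7h(x)\}$ satisfies $\int_A\psi(h(x))\dd x\le14\Lambda$.
\item[(b)] For $f\in\{\psi,\phi\}$ and $y\in[\eta,\infty]$, we have $\sum_{w\in\{\eta,2\eta,4\eta,\dots\}}f(w)e^{-y/w}\le8f(y)$.
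\end{enumerate}
\end{lemma}

\section{Lower bounds}\label{s:lower}
We begin with the distribution-free lower bound, which holds for every support.

\begin{theorem}\label{th:lb-free}
For every finite $\cv\subset[0,1]$, every $T\ge1$ and every $z\in[v_1+L/3,\,v_K-L/3]$,
\[
\Gamma_T(\cv)\ \lesssim\ M_T(\cv)+\sqrt{v_KLT}+\Lambda\ \lesssim\ M_T(\cv\cup\{z\})+\Lambda .
\]
\end{theorem}

In particular, no point has to be added if $\cv$ meets the middle third of its own range. Appendix~\ref{s:lb-free} derives Theorem~\ref{th:lb-free} from the following distribution-dependent bound.

\begin{theorem}\label{th:lb-dep}
For every $F$ and every $T\ge1$, we have $\Psi_T(F)\lesssim\Mloc(F)+\sigma\sqrt T+\Lambda$.
\end{theorem}

The difficulty is that raising the demand at $v$ also raises it on an interval to the left of $v$, which can be long. The seller could then test many alternatives with one price, or test one almost for free at a nearly optimal price. We select valuations for which neither happens. Call a finite set $P\subseteq\supp F\setminus\{0\}$ \emph{admissible} at resolution $\eta$ if every $v\in P$ satisfies
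\begin{enumerate}
\item[(P1)] $d(v,v')\ge3\max\{h(v),h(v')\}$ for all $v'\in P\setminus\{v\}$;
\item[(P2)] $h(v)\le h(x)+d(x,v)/3$ for all $x\in(0,1]$;
\item[(P3)] $\beta(v)\ge4h(v)$.
\end{enumerate}
The first lemma says that some admissible set accounts for the integral $H$. The second says that the seller must pay for all of its points but one.

\begin{lemma}\label{l:select}
For every $\eta\in[1/T,1]$ there is an admissible set $P$, possibly empty, with
\[
H(\eta)\le98\Lambda+256\sum_{v\in P}(v-\rs)\,\psi(h(v)).
\]
\end{lemma}
\begin{proof}
The function $h$ is lower semicontinuous, so $S_0=\{v\in\supp F\setminus\{0\}:h(v)\le1\}$ is a compact subset of $[\rs/e,1]$. As long as $S_{i-1}$ is nonempty, let $z_i$ minimize $h$ on it, and define the compact set
\[
S_i=\{v\in S_{i-1}:d(v,z_i)\ge3h(v)\}.
\]
For $i<j$ we have $h(z_i)\le h(z_j)$ and $d(z_i,z_j)\ge3h(z_j)\ge3\eta$. Hence the process stops, and the set $P_0$ of chosen points satisfies (P1). We claim that
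\begin{equation}\label{eq:cover}
\text{if $h(x)\le1$, then some $v\in P_0$ has $h(v)\le h(x)$ and $d(x,v)\le3h(x)$.}
\end{equation}
Indeed $D(x)>0$, so $x'=\min(\supp F\cap[x,1])$ exists and $D(x')=D(x)$. Thus $h(x)=h(x')+d(x,x')$, and $x'\in S_0$. Let $i$ be the index with $x'\in S_{i-1}\setminus S_i$. Then $h(z_i)\le h(x')\le h(x)$ and $d(x,z_i)\le d(x,x')+3h(x')\le3h(x)$, as claimed.

Next we check (P2) for $v\in P_0$. It is clear if $h(x)\ge h(v)$. Otherwise $h(x)<1$, and \eqref{eq:cover} gives $v'\in P_0$ with $h(v')\le h(x)<h(v)$ and $d(x,v')\le3h(x)$. Then $v'\neq v$, and (P1) gives $3h(v)\le d(v,v')\le d(v,x)+3h(x)$. So the set $P$ of points of $P_0$ satisfying (P3) is admissible.

On the set $A$ of Lemma~\ref{l:estimates} we have $\beta\,\phi(h)\le7\psi(h)$, so $A$ contributes at most $98\Lambda$ to $H(\eta)$. Let $x\notin A$. Then $h(x)<1/7$, and we take $v$ from \eqref{eq:cover}. We have
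\[
\beta(v)\ge\beta(x)-3h(x)\ge\tfrac47\beta(x)\ge4h(x)\ge4h(v),
\]
so $v\in P$. Also $x\le e^{3/7}v\le2v$, and hence $x\beta(x)\le4v\beta(v)=4(v-\rs)$. Finally $h(v)+d(x,v)\le4h(x)$, so $\phi(h(x))\le16\,\phi(h(v)+d(x,v))$. By \eqref{eq:facts}, the complement of $A$ therefore contributes at most
\[
64\sum_{v\in P}(v-\rs)\int_0^1\phi\big(h(v)+d(x,v)\big)\frac{\dd x}{x}\le256\sum_{v\in P}(v-\rs)\,\psi(h(v)).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:test}
Let $B>\Mloc(F)$, and let $P\ne\varnothing$ be admissible at resolution $\eta=24B/(\rs T)$. Then there is $v_0\in P$ such that
\[
\sum_{v\in P\setminus\{v_0\}}(v-\rs)\,\psi(h(v))\le1664\,B .
\]
\end{lemma}
\begin{proof}
Fix a seller with regret at most $B$ on all of $\cn(F)$. For $v\in P$ write $w=h(v)$ and $q=\rs e^w/v$. By (P3) we have $w\le1/4$ and $v>\rs$, and
\[
1-q=\beta(v)-\frac{\rs}{v}(e^w-1)\ge\beta(v)-2w\ge\frac{\beta(v)}2,\qquad qv\le2\rs .
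\]
So $F_{v,q}\in\cn(F)$. Its demand equals $q$ on $J_v=\{x\in(0,v]:D(x)<q\}$ and equals $D$ elsewhere. Let $N_v$ be the number of rounds with $X_t\in J_v$. Let $\P$ and $\P_v$ be the laws of the interaction under $F$ and $F_{v,q}$. Expectations refer to $\P$.

\emph{The cost of exploring.} Every $x\in J_v$ satisfies
\begin{equation}\label{eq:pin}
\rs e^{-w}/v\le D(v)\le D(x)<\rs e^w/v .
\end{equation}
Thus $\ln v$ is within $h(v)$ of $\ln(\rs/D(x))=\ln x+g(x)$, a number that depends only on $x$. By (P1), the sets $J_v$ are pairwise disjoint. Moreover $d(x,v)\le g(x)+w$, so (P2) gives $w\le2h(x)$. Since $w\le1/4$ and $\min\{g,1\}\le2(1-e^{-g})$, we get
\[
\rs w\le2\rs\min\{g(x),1\}+2\eta\rs\le4\big(\rs-r(x)\big)+2\eta\rs\qquad(x\in J_v).
\]
Summing over the rounds and using disjointness,
\begin{equation}\label{eq:budget}
\sum_{v\in P}\rs h(v)\,\E N_v\le4B+2\eta\rs T=52B .
\end{equation}

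\emph{The need to explore.} Let $E_v=\{N_v\le T/2\}$. The complements of these events are disjoint, so $\P(E_v)\ge1/2$ for all $v\in P$ except possibly one, which we call $v_0$. Under $F_{v,q}$ the price $v$ earns $\rs e^w$, while prices outside $J_v$ earn at most $\rs$. Hence $\P_v(E_v)\le2B/(\rs wT)=\eta/(12w)$. The relative entropy between Bernoulli laws satisfies
\[
p\ln\frac1{p'}-\ln2\le\kl(p,p')\le\frac{(p-p')^2}{p'(1-p')}.
\]
For $v\ne v_0$, data processing and the left inequality give
\[
\KL(\P\,\|\,\P_v)\ge\frac12\ln\frac{12w}{\eta}-\ln2\ge\frac{w\,\psi(w)}2 .
\]
By \eqref{eq:pin}, $0<q-D(x)\le2wq$ on $J_v$. The chain rule and the right inequality give
\[
\KL(\P\,\|\,\P_v)\le\frac{4w^2q}{1-q}\,\E N_v\le\frac{16\,\rs w^2}{v-\rs}\,\E N_v .
\]
So $(v-\rs)\psi(w)\le32\,\rs w\,\E N_v$ for $v\ne v_0$, and \eqref{eq:budget} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lb-dep}]
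Let $B=\Mloc(F)+\sigma\sqrt T+\Lambda$ and $\eta=24B/(\rs T)\ge1/T$. It suffices to show that $H(\eta)\lesssim B$. If $\eta>1$, then $H(\eta)\le1\le B$. Otherwise apply Lemma~\ref{l:select} and, if $P\neq\varnothing$, Lemma~\ref{l:test}. The term of $v_0$ is at most $(v_0-\rs)/\eta\le\sigma^2T/(24B)\le B$.
\end{proof}

An additive term of order $\sqrt T$ is necessary when uninformed sellers are compared with informed ones. The proof of \cite[Theorem~2]{CCP19} shows that a seller with regret $O(\sqrt T)$ on all instances with at most three valuations has regret $\Omega(\sqrt T)$ on the uniform law on $\{0,\frac12\}$. Yet $M_T(\{0,\frac12\})=0$, and $M_T(\cv)=O(\sqrt T)$ when $K\le3$. So no seller has regret $O(M_T(\cv))+o(\sqrt T)$ uniformly in $\cv$.

\section{Distribution-free bounds}\label{s:free}
Algorithm~\ref{alg} works in \emph{epochs}, each with its own resolution $\eta$. A \emph{cell} is a pair $(a,w)$, where the \emph{width} $w$ belongs to $\{1,\frac12,\frac14,\dots,\eta\}$ and $a=e^{-jw}$ for an integer $j\ge1$. It represents the prices in $(a,ae^w]$, and \emph{playing} it means posting $a$. If $w>\eta$, its children are $(a,w/2)$ and $(ae^{w/2},w/2)$. The \emph{roots} are the cells $(e^{-j},1)$ with $j\le\lfloor\ln T\rfloor+1$. They cover $[1/T,1]$.

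Each cell counts its plays $n$ and its sales $s$ in the current epoch. We bracket its demand by adding or removing $m=m_w=3\psi(w)$ fictitious sales, and we give it an optimistic \emph{index} $U$:
\[
D^+=\frac{s+m}{n+m},\qquad
D^-=\begin{cases}\dfrac{s-m}{n-m}&\text{if }s>m,\\[2mm]0&\text{otherwise,}\end{cases}
\qquad U=ae^{2w}D^+ .
\]

\begin{algorithm}[t]
\caption{}\label{alg}
\SetKwInput{kwInit}{Initialization}
\KwIn{horizon $T$ (the algorithm halts once it has posted $T$ prices).}
\kwInit{$\eta\gets\eta_0=2^{-\lfloor\log_2T\rfloor}$.}
\For{epoch $1,2,\dots$}{
 make the roots the only active cells, reset all counters, and set $t\gets0$, $Y\gets0$, $u\gets\infty$\;
 \While{true}{
  select an active cell $(a,w)$ of largest index $U$\label{ln:select}\;
  \eIf{$w>\eta$ and $D^+\le(1+w)D^-$\label{ln:split}}{
   replace the cell by its two children\tcp*{split}
  }{
   set $u\gets\min\{u,U\}$, post $a$ and observe $Z$\label{ln:play}\tcp*{play}
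   update $n\gets n+1$, $s\gets s+Z$, $t\gets t+1$, $Y\gets Y+aZ$\;
   \lIf{$Y<u\,(t-3\eta T)$\label{ln:restart}}{set $\eta\gets2\eta$ and start the next epoch}
  }
 }
}
\end{algorithm}

The selected cell (line~\ref{ln:select}) is split when its demand is known to a relative accuracy equal to its width (line~\ref{ln:split}). Otherwise it is played (line~\ref{ln:play}). The variable $u$ is the current upper estimate of $\rs$, and $Y$ is the revenue of the epoch. When $Y$ falls too far behind $ut$, the resolution is deemed too ambitious and the algorithm \emph{restarts} with a coarser one (line~\ref{ln:restart}). No restart is possible once $\eta\ge1/3$, so $1/T\le\eta\le1$ throughout. Only cells that have been played can be split, so with a heap the algorithm takes $O(T\log T)$ arithmetic operations.

\begin{theorem}\label{th:main}
Let $\cv\subset[0,1]$ have $K$ elements, and let $F$ be any distribution on $\cv$. For every $T\ge1$, Algorithm~\ref{alg} satisfies
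\[
R_T\lesssim\Gamma_T(\cv)+\ln^2(eT).
\]
Consequently,
\begin{enumerate}
\item[(i)] $R_T\lesssim\min\{\sqrt{KT},\,T^{2/3}\}$;
\item[(ii)] $R_T\lesssim M_T(\cv)+\sqrt T$;
\item[(iii)] $R_T\lesssim M_T(\cv\cup\{z\})+\ln^2(eT)$ for every $z$ in the middle third of $[v_1,v_K]$.
\end{enumerate}
\end{theorem}

By \cite[Theorem~1]{CCP19}, the minimax regret with $K\ge3$ valuations is $\Omega(\sqrt{KT})$ when $T\ge K^3$. Applying this with $\min\{K,\lfloor T^{1/3}\rfloor\}$ valuations shows that (i) is tight up to a constant, over laws with at most $K$ valuations, for all $K\ge3$ and $T\ge27$.

\begin{proof}
Theorem~\ref{th:dep} in the next section gives $R_T\lesssim\Psi_T(F)+\Lambda$, so we bound $H$. We have $v_1\le\rs\le v_K$, and the integrand of $H$ vanishes outside $(v_1,v_K]$. On $(v_{i-1},v_i]$ the demand is constant, so $h(x)=h(v_i)+\ln(v_i/x)$ there. By \eqref{eq:facts},
\begin{equation}\label{eq:piece}
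\int_{v_{i-1}}^{v_i}\beta(x)\,\phi(h(x))\dd x\le\min\Big\{2(v_i-\rs)_+\,\psi(h(v_i)),\ \beta(v_i)\frac{v_i-v_{i-1}}{\eta^2}\Big\}.
\end{equation}
Since $\psi\le1/\eta$, this gives $H(\eta)\le2W_{\rs}(\eta)$. Hence $\Psi_T(F)\le2\Gamma_T(\cv)$, which proves the first claim.

For $\rho\in[v_1,v_K]$ we have $W_\rho(\eta)\le\eta^{-1}\sum_i(v_i-\rho)_+$ and $W_\rho(\eta)\le L^2/(v_K\eta^2)$. Optimizing $\eta$ and using $\rho(v_i-\rho)_+\le\min\{L,v_i^2/4\}$, we obtain
\begin{equation}\label{eq:examples}
\Gamma_T(\cv)\le\min\Big\{2\sqrt{KLT},\ 2(LT)^{2/3},\ \sqrt{T\textstyle\sum_iv_i^2}\Big\}.
\end{equation}
As $\Lambda\le4\sqrt T$, (i) follows from \eqref{eq:examples}, and (ii) and (iii) follow from Theorem~\ref{th:lb-free}.
\end{proof}

Formula \eqref{eq:gamma} shows the two ways in which the locations matter. A valuation within relative distance $\eta$ of its predecessor counts only as a fraction of a valuation. A valuation close to $\rho$ counts little, because it can compete only if almost everybody buys, and then its feedback has little noise. The examples in the introduction follow from \eqref{eq:examples}.

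Knowledge of $T$ is not essential. Replacing $\eta$ by $\eta/\sqrt\lambda$ in \eqref{eq:gamma} shows that $\Gamma_{\lambda T}\le\sqrt\lambda\,\Gamma_T$ for $\lambda\le1$. Running the algorithm with horizons $1,2,4,\dots$ therefore gives Theorem~\ref{th:main} for all $T$ at once, with $\ln^3$ in place of $\ln^2$. Items (i) and (ii) are unchanged.

\section{Distribution-dependent bounds}\label{s:dep}
We now analyze Algorithm~\ref{alg} on an arbitrary $F$. If $\rs<1/T$, then $R_T\le1$. So in the two lemmas below we assume $\rs\ge1/T$, and then $\vs$ always lies in an active cell.

Fix an epoch with resolution $\eta$, and condition on everything that precedes it. We may generate its feedback by giving each cell $(a,w)$ its own independent sequence of Bernoulli$(D(a))$ variables. Let $D_n^\pm$ be the values of $D^\pm$ after $n$ terms of that sequence. Lemma~\ref{l:conf} in Appendix~\ref{s:conf} shows that, if $D(a)>0$, then for all $z>0$
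\begin{equation}\label{eq:conf}
\P\big(\exists n:D_n^+\le D(a)e^{-z}\big)\le e^{-m_wz},\qquad
\P\big(\exists n:D_n^-\ge D(a)e^{z}\big)\le e^{-m_wz}.
\end{equation}
For each width $w$, consider the cell $(a,w)$ that contains $\vs$, and let $\xi_w=\sup_n\ln(D(a)/D_n^+)$. Put $\xi=\max_w(\xi_w-w)_+$. Since $e^{-m_ww}=e^{-3}(\eta/w)^3$ and $m_w\ge1/w$,
\begin{equation}\label{eq:xi}
\P(\xi>0)\le\sum_we^{-m_ww}\le\frac18,\qquad \E\xi\le\sum_w\frac{e^{-m_ww}}{m_w}\le\eta .
\end{equation}
A cell containing $\vs$ has $ae^wD(a)\ge\rs$, so its index is at least $\rs e^{w-\xi_w}$. Therefore
\begin{equation}\label{eq:optimism}
\text{every selected cell has $U\ge\rs e^{-\xi}$, and $u\ge\rs e^{-\xi}$ throughout the epoch.}
\end{equation}

\begin{lemma}\label{l:epoch}
If the epoch lasts $\tau$ rounds and collects revenue $Y$, then $\E[\rs\tau-Y]\le5\eta\rs T$.
\end{lemma}
\begin{proof}
Either $\tau=1$, or there was no restart after round $\tau-1$. In both cases \eqref{eq:optimism} gives
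\[
Y\ge\rs e^{-\xi}(\tau-1-3\eta T)_+\ge\rs(\tau-1-3\eta T-\xi T).
\]
Now use \eqref{eq:xi} and $\eta T\ge1$.
\end{proof}

\begin{lemma}\label{l:restart}
There is a universal $C_0\ge1$ such that the epoch ends with a restart with probability at most
\[
\frac18+C_0\,\frac{H(\eta)+\Lambda}{\eta\rs T}.
\]
\end{lemma}
\begin{proof}
Give each cell the cost $c(a,w)=m_w\big[(a-\rs)_++wa\big]$. Let $Q$ be the total cost of the distinct cells played in the epoch.

\emph{Step 1: if $\xi=0$ and a restart occurs, then $100\,Q>\eta\rs T$.}
Let $t,Y,u$ have their values at the restart. Consider a played cell $(a,w)$, and write $m=m_w$ and $b=ae^{2w}$. Let $n,s,D^\pm,U$ be its statistics just before its last play. It was played $n+1$ times, it earned some $y\ge as$, and $\rs\le u\le U\le b$. From $(n+m)U=b(s+m)$ we get
\[
(n+1)u\le b+nU=b+bs+m(b-U).
\]
If $w=\eta$, then $bs\le e^{2\eta}y$. Suppose $w>\eta$. The cell was not split at that moment, so either $s\le m$ or
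\[
w<\frac{D^+-D^-}{D^-}=\frac{2m(1-D^+)}{s-m}.
\]
Either way $ws\le wm+2m(1-D^+)$. Since $b-a\le2wb$, it follows that $bs-y\le2wbs\le2wmb+4m(b-U)$. So, for every width,
\begin{align*}
(n+1)u-e^{2\eta}y&\le b+2wmb+5m(b-\rs)\\
&\le13\,wmb+5m(a-\rs)_+\ \le\ 100\,c(a,w),
\end{align*}
where we used $wm\ge1$, $b-a\le2wb$ and $b\le e^2a$. Summing over the played cells gives $tu-e^{2\eta}Y\le100\,Q$. On the other hand, the restart condition gives
\[
tu-e^{2\eta}Y>ue^{2\eta}\big(3\eta T-(1-e^{-2\eta})t\big)\ge\eta\rs T .
\]

\emph{Step 2: cells with a large gap are rarely split.}
A played cell is a root or a child of a split cell. The roots have total cost at most $2m_1\sum_{j\ge1}e^{-j}\le6\Lambda$. A child $(a',w/2)$ of $(a,w)$ has $m_{w/2}\le2m_w$ and $a'\le(1+w)a\le2a$, so its cost is at most $4c(a,w)$.

A cell with $D(a)=0$ is never split. If $\xi=0$ and $(a,w)$ is split, then at that moment $U\ge\rs$, and so
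\[
D^-\ge e^{-w}D^+\ge\rs e^{-3w}/a=D(a)e^{g(a)-3w}.
\]
By \eqref{eq:conf} and $m_w\ge1/w$, this has probability at most $e^{3-g(a)/w}$; the bound is trivial when $g(a)\le3w$. Hence
\[
\E\big[Q\,\mathbb I\{\xi=0\}\big]\le6\Lambda+8e^3\sum_{(a,w)}c(a,w)\,e^{-g(a)/w}.
\]

\emph{Step 3: from the sum to the integral.}
We charge the cell $(a,w)$ to the interval $(ae^{-w},a]$ on its left, which has mass $w$ under $\dd x/x$. Let $x$ lie in this interval. Monotonicity of $D$ gives $g(x)\le g(a)+w$, so $h(x)\le g(a)+2w$. Also $a\le(1+2w)x\le3x$, so $(a-\rs)_++wa\le x(\beta(x)+5w)$. As $m_w/w=3\phi(w)$,
\[
c(a,w)\,e^{-g(a)/w}\le3e^2\int_{ae^{-w}}^a\big(\beta(x)\phi(w)+5\psi(w)\big)e^{-h(x)/w}\dd x .
\]
For a fixed width these intervals are disjoint. Summing over $a$, and then over $w$ by Lemma~\ref{l:estimates}(b),
\[
\sum_{(a,w)}c(a,w)\,e^{-g(a)/w}\le24e^2\Big(H(\eta)+5\int_0^1\psi(h(x))\dd x\Big).
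\]
Outside the set $A$ of Lemma~\ref{l:estimates}(a) we have $\psi(h)\le\beta\,\phi(h)/7$. So the last integral is at most $14\Lambda+H(\eta)/7$, and $\E[Q\,\mathbb I\{\xi=0\}]\lesssim H(\eta)+\Lambda$. Step~1, Markov's inequality and \eqref{eq:xi} finish the proof.
\end{proof}

\begin{theorem}\label{th:dep}
For every distribution $F$ on $[0,1]$ and every $T\ge1$, Algorithm~\ref{alg} satisfies
\[
R_T\lesssim\Psi_T(F)+\ln^2(eT).
\]
\end{theorem}
\begin{proof}
We may assume $\rs\ge1/T$. Fix $\theta>0$, and set $B=\theta\rs T+H(\theta)+\Lambda$ and $\bar\eta=8C_0B/(\rs T)$. Then $\bar\eta\ge\theta$ and $\bar\eta\ge8/T\ge\eta_0$. Let $\eta_1$ be the first of $\eta_0,2\eta_0,4\eta_0,\dots$ that is at least $\bar\eta$, so that $\eta_1\le2\bar\eta$. Since $H$ is nonincreasing, Lemma~\ref{l:restart} shows that an epoch with $\eta\ge\eta_1$ ends with a restart with conditional probability at most $1/4$. So an epoch with resolution $2^j\eta_1$ is started with probability at most $4^{-j}$. The resolutions below $\eta_1$ sum to less than $\eta_1$. By Lemma~\ref{l:epoch},
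\[
R_T\le5\rs T\Big(\eta_1+\sum_{j\ge0}4^{-j}2^j\eta_1\Big)=15\,\eta_1\rs T\le240\,C_0B .
\]
Take the infimum over $\theta$.
\end{proof}

Since $H(\eta)\le\eta^{-2}$, the regret is $O(T^{2/3})$ for every $F$. We end with two further consequences. The first says that the algorithm is minimax on all the families $\cn(F)$ at once, up to a constant and the additive terms of Theorem~\ref{th:lb-dep}.

\begin{cor}
For every $F$, Algorithm~\ref{alg} satisfies $\sup_{G\in\cn(F)}R_T(G)\lesssim\Mloc(F)+\sigma\sqrt T+\Lambda$.
\end{cor}
\begin{proof}
Let $G=F_{v,q}$, and mark its quantities with a subscript. We have $\rs_G=\max\{\rs,qv\}\in[\rs,2\rs]$, so $\beta_G\le\beta$. Where the demand is unchanged, $g_G\ge g$. Where it is changed, $x\le v$ and $g_G(x)\ge\ln(v/x)$. By \eqref{eq:facts}, $H_G(\eta)\le H(\eta)+2\sigma^2/(\rs\eta)$. Taking $\eta=\theta+\sigma/(\rs\sqrt T)$ and optimizing over $\theta>0$ gives $\Psi_T(G)\le2\Psi_T(F)+4\sigma\sqrt T$. Now apply Theorems~\ref{th:dep} and~\ref{th:lb-dep}.
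\end{proof}

\begin{cor}\label{c:gaps}
Let $F$ have support $\{v_1<\dots<v_K\}$, and put $\Delta_i=\rs-r(v_i)$ and $\sigma_i^2=\rs(v_i-\rs)_+\le\frac14$. Then Algorithm~\ref{alg} satisfies
\[
R_T\lesssim\sqrt{T\sum_{i:\Delta_i=0}\sigma_i^2}\ +\sum_{i:\Delta_i>0}\frac{\sigma_i^2\ln(eT)}{\Delta_i}+\ln^2(eT).
\]
\end{cor}
\begin{proof}
Let $\Sigma=\sum_{i:\Delta_i=0}\sigma_i^2$ and $\eta=1/T+\sqrt{\Sigma/T}/\rs$, so that $\eta\rs T\le1+\sqrt{\Sigma T}$. By \eqref{eq:piece}, the optimal valuations contribute at most $2\Sigma/(\rs\eta)\le2\sqrt{\Sigma T}$ to $H(\eta)$. Any other valuation has $h(v_i)\ge\eta+\Delta_i/\rs$ and $\Delta_i\le\rs$, so $\psi(h(v_i))\le(\rs/\Delta_i)\ln(e(1+T))$. Apply \eqref{eq:piece} and Theorem~\ref{th:dep}.
\end{proof}

The bound of \cite[Theorem~5]{CCP19} is of order $\sum_{i:\Delta_i>0}(\ln T)/\Delta_i+K\gamma^{-2}\ln T\ln\ln T$, and it needs as input a lower bound $\gamma$ on the probabilities of the valuations. That bound remains better when a large $\gamma$ is known. Corollary~\ref{c:gaps} needs no such input and does not depend on $\gamma$.

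\section{Conclusions}
One algorithm, given only the horizon, attains the minimax regret $\Theta(\min\{\sqrt{KT},T^{2/3}\})$ for all $K\ge3$. On each individual support it matches a seller who knows that support, up to a universal factor and an additive $O(\sqrt T)$ that does not grow with $K$ and cannot be avoided in general.

Three questions remain. How far can the additive $\log^2T$ be reduced? For a single valuation, a seller who knows that $K=1$ achieves $\Theta(\log\log T)$~\cite{KL03}. Does Theorem~\ref{th:dep} hold without knowledge of $T$? Is there a characterization like \eqref{eq:gamma} when the valuations are chosen adversarially from an unknown set?

\appendix

\section{Lower bound for a given support}\label{s:lb-free}
We prove Theorem~\ref{th:lb-free}. If $K=1$, then $\Gamma_T(\cv)=L=0$ and there is nothing to show, so let $K\ge2$.

\paragraph{First inequality.}
The infimum in \eqref{eq:gamma} is zero for $\rho=0$. Fix $\rho\in[v_1,v_K]$ with $\rho>0$. Let $F$ be the law on $\cv$ with $D(v_1)=1$ and $D(v_i)=\min\{1,\rho/v_i\}$ for $i\ge2$. Then $\rs=\rho$, and $g(x)=\ln(v_i/x)$ on $(v_{i-1},v_i]$ whenever $v_i>\rho$. We claim that
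\begin{equation}\label{eq:WH}
W_\rho(\eta)\le16H(\eta)+6\qquad(0<\eta\le1).
\end{equation}
Put $\ell_i=\min\{\eta,\ln(v_i/v_{i-1})\}$, with $\ell_i=\eta$ if $v_{i-1}=0$. The $i$-th term of $W_\rho(\eta)$ is at most $(v_i-\rho)_+\ell_i/\eta^2$.

The indices with $\rho<v_i<\rho e^{2\eta}$ have $v_i-\rho\le2\eta$, and their $\ell_i$ sum to at most $3\eta$. So they contribute at most $6$.

Now let $v_i\ge\rho e^{2\eta}$. The ratio $(ve^{-\eta}-\rho)/(v-\rho)$ increases with $v>\rho$, and at $v=\rho e^{2\eta}$ it equals $1/(e^\eta+1)\ge1/4$. So on the interval $(v_ie^{-\ell_i},v_i]\subseteq(v_{i-1},v_i]$ we have $x-\rho\ge(v_i-\rho)/4$. There we also have $\phi(h(x))\ge\phi(2\eta)\ge1/(4\eta^2)$. This interval thus contributes at least $(v_i-\rho)\ell_i/(16\eta^2)$ to $H(\eta)$, and \eqref{eq:WH} follows.

In particular $W_\rho(1)\le22$, so $\rho T+W_\rho(1)\le\eta\rho T+22$ for $\eta>1$. Together with \eqref{eq:WH}, this gives
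\[
\inf_{\eta>0}\{\eta\rho T+W_\rho(\eta)\}\le16\,\Psi_T(F)+22 .
\]
Apply Theorem~\ref{th:lb-dep}, with $\Mloc(F)\le M_T(\cv)$ and $\sigma^2=\rho(v_K-\rho)\le v_KL$, and take the supremum over $\rho$.

\paragraph{Second inequality.}
Let $B=M_T(\cv\cup\{z\})+1$. Since $M_T(\cv)\le B$, it is enough to show that $v_KLT\lesssim B^2$. Put $\rho=v_1+L/6\ge v_K/6$. Let $F$ be the law on $\{v_1,z,v_K\}$ with $D(z)=\rho/z$ and $D(v_K)=\rho/v_K$. Then $\rs=\rho$ and $B>\Mloc(F)$. At resolution $\eta=24B/(\rho T)$ we have $h(z)=h(v_K)=\eta$.

If $\eta>L/(24v_K)$, then $LT<576\,Bv_K/\rho\le3456\,B$, which suffices because $B\ge1$.

Otherwise $d(z,v_K)\ge L/(3v_K)\ge3\eta$ and $\beta(v_K)\ge\beta(z)\ge L/(6v_K)\ge4\eta$. Condition (P2) holds because $h\ge\eta$ everywhere. So $\{z,v_K\}$ is admissible. Whichever of its points is $v_0$, Lemma~\ref{l:test} gives $L/(6\eta)\le1664\,B$. Hence $\rho LT\lesssim B^2$, and $v_K\le6\rho$ completes the proof.\qed

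\section{Two estimates}\label{s:estimates}
\begin{proof}[Proof of Lemma~\ref{l:estimates}]
(a) If $x\le\rs$, then $h(x)\ge\ln(\rs/x)\ge\rs-x$. If $x>\rs$ and $x\in A$, then $7h(x)\ge\beta(x)\ge x-\rs$. So on $A$ we have $h(x)\ge y(x)$, where $y(x)=\max\{\eta,|x-\rs|/7\}\le1$. Thus $\psi(h(x))\le\ln(e/\eta)/y(x)$, and
\[
\int_A\psi(h(x))\dd x\le14\ln(e/\eta)\int_0^1\frac{\dd y}{\max\{\eta,y\}}=14\ln^2(e/\eta)\le14\Lambda .
\]

(b) Assume $y<\infty$, since otherwise both sides vanish. If $w=zy$ with $z\ge1$, then $f(w)\le f(y)(1+\ln z)/z$, and $(1+\ln z)/z$ decreases on $[1,\infty)$. These terms sum to at most $f(y)\sum_{j\ge0}(1+j)2^{-j}=4f(y)$. If $w=y/z$ with $z>1$, then $f(w)e^{-y/w}\le z^2e^{-z}f(y)\le2f(y)/z$. These terms also sum to at most $4f(y)$.
\end{proof}

\section{Confidence bounds from fictitious sales}\label{s:conf}
\begin{lemma}\label{l:conf}
Let $s_n$ be the sum of the first $n$ terms of an i.i.d.\ Bernoulli$(p)$ sequence, with $p\in(0,1]$. For $m>0$ let $D_n^+=(s_n+m)/(n+m)$. Let $D_n^-=(s_n-m)/(n-m)$ if $s_n>m$, and $D_n^-=0$ otherwise. Then, for every $z>0$,
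\[
\P\big(\exists n\ge0:D_n^+\le pe^{-z}\big)\le e^{-mz},\qquad
\P\big(\exists n\ge0:D_n^-\ge pe^{z}\big)\le e^{-mz}.
\]
\end{lemma}
\begin{proof}
Both events are empty if $p=1$, so let $p<1$. For $q\in(0,1)$, the likelihood ratio
\[
\mathcal L_n=\Big(\frac qp\Big)^{s_n}\Big(\frac{1-q}{1-p}\Big)^{n-s_n}
\]
is a nonnegative martingale with mean one. By Ville's maximal inequality, $\P(\exists n:\mathcal L_n\ge e^{mz})\le e^{-mz}$. Consider the affine function $\lambda(y)=y\ln\frac qp+(1-y)\ln\frac{1-q}{1-p}$, which satisfies $\lambda(q)=\kl(q,p)\ge0$.

Take $q=pe^{-z}$. Then $\lambda$ is decreasing, so $D_n^+\le q$ implies
\[
\ln\mathcal L_n=(n+m)\lambda(D_n^+)+mz\ge mz .
\]
Now take $q=pe^z$, and suppose $q<1$. Then $\lambda$ is increasing, so $D_n^-\ge q$ implies $n\ge s_n>m$ and
\[
\ln\mathcal L_n=(n-m)\lambda(D_n^-)+mz\ge mz .
\]
The case $pe^z=1$ follows by approaching $z$ from below. If $pe^z>1$, the second event is empty.
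\end{proof}

\end{document}
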